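\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{mathrsfs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\renewcommand\vec{\mathbf}
\newcommand{\I}{\mathscr{I}}
\newcommand{\Cd}{\mathscr{C}_\delta}
\newcommand{\marg}{\textsf{marginal}}

\title{One Lottery for All Fairness Objectives: \\ Approximate Lorenz Dominance in Kidney Exchange \\ with Bounded Cycles and Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roth, S\"onmez, and \"Unver proved that pairwise kidney exchange has a Lorenz dominant lottery, which maximizes every symmetric, concave, nondecreasing function of the patients' transplant probabilities. Chang, Khare, and Shmoys observed that these objectives conflict once 3-cycles are allowed. We ask how large the conflict can be. When all packings of cycles and paths with at most $L$ vertices are acceptable, we show that one lottery approximates every nonnegative objective of this kind within a factor $2\ln L+\ln\ln L+O(1)$, whatever the size of the pool. This is best possible up to the additive constant. For $L=3$ the optimal factor lies between $5/2$ and $3$. In comparison, the worst-case factor of the leximin lottery is exactly $(L-1)^2$, and that of the Nash lottery is unbounded for $L=3$. The same method gives the exact worst-case factor for lotteries over the common independent sets of $K$ matroids, for every $K$. Finally, if only packings within $\delta$ transplants of the maximum are acceptable, then for $L=3$ and $0\le\delta<n$ the worst-case factor on at most $n$ pairs is $\Theta(1+\log\frac{n}{\delta+1})$.
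\end{abstract}

\section{Introduction}

A kidney exchange program arranges transplants among incompatible patient-donor pairs. It selects disjoint cycles in a compatibility graph, together with paths that begin at nondirected donors (NDDs). Usually no selection serves everyone, so it is natural to draw one from a lottery and to judge the lottery by the probability that it gives each patient. The program must then decide how to compare vectors of probabilities. It could use their sum, their minimum, their product, or many other objectives.

With only 2-cycles, this decision can be avoided. Extending work of Bogomolnaia and Moulin \citep{BM04}, Roth, S\"onmez, and \"Unver \citep{RSU05} found a lottery that is \emph{Lorenz dominant}: for every $k$ at once, it maximizes the total probability of the $k$ worst-off patients. It is therefore optimal for all the objectives above, and it can be computed in polynomial time \citep{LLHT14}. The underlying reason is that the matchable sets of patients form a matroid, so the egalitarian solution for submodular constraints \citep{Fuj80,DR89} applies.

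Longer cycles destroy the matroid and make the packing problem NP-hard \citep{ABS07}. Work on this setting has mostly fixed one objective and then either optimized it \citep{FSBC21,DGHL25} or measured its cost in transplants \citep{DPS14}. Chang, Khare, and Shmoys \citep{CKS26} ask when the objectives agree. They show that they do for packings of equal size with a submodular rank function, and they give small graphs with 3-cycles on which they do not. Separately, they bound the \emph{coverage loss}: with cycles of length at most $L$, a prescribed pair can be served at a cost of at most $(L-1)^2-1$ transplants. Their observations suggest two questions.
\begin{enumerate}
\item[(Q1)] How close to Lorenz dominant can a single lottery be when exchanges have at most $L$ vertices?
\item[(Q2)] Is the answer controlled by the coverage loss?
\end{enumerate}

The appropriate measure of closeness comes from approximate majorization \citep{KK06,GM06}. A lottery has \emph{Lorenz factor} at most $\alpha$ if, for every $k$, its $k$ worst-off patients receive at least a $1/\alpha$ fraction of the best possible total. Goel and Meyerson \citep{GM06} showed that a logarithmic factor can be achieved over general convex sets; for $n$ pairs, this is $O(\log n)$. Recent work on approximate majorization for random selection \citep{BMSZ26} relies on polymatroid constraints. We know of no earlier bound on the optimal factor in terms of $L$ for any $L\geq 3$.

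\paragraph{Our contributions.} We answer (Q1) up to an additive constant: when all packings are acceptable, the optimal worst-case factor is $2\ln L+\ln\ln L+O(1)$. For $L=3$ we place it in $[5/2,3]$, but we do not determine its exact value. We answer (Q2) exactly. After extending coverage loss from single pairs to sets, we find the worst Lorenz factor of a downward-closed family with any given integer coverage loss. Unexpectedly, it equals the sharp constant of Vovk and Wang \citep{VW20} for combining $p$-values by their harmonic mean. We also show that neither the leximin nor the Nash lottery achieves our guarantee. Lastly, insisting on maximum cardinality can force a factor of order $\log n$ even for $L=3$, while accepting packings within a fraction $\epsilon$ of the maximum brings the factor down to $O(\log(L/\epsilon))$.

Several of our tools are borrowed. Merging unweighted solutions for nested weight thresholds is due to Crouch and Stubbs \citep{CS14}. Feldman and Haba \citep{FH19} did this with an $O(\log K)$ overhead in the $K$-extendible systems of Mestre \citep{Mes06}, and theirs is the closest precursor of Lemma~\ref{lem:merge}. Randomly shifted geometric thresholds appear in, for example, \citep{ELSW13}. The coupling in our lower bound follows the pattern of those in \citep{WW11,VW20}.

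\section{Model}

An instance is a directed graph whose vertices are a set $V$ of $n$ patient-donor pairs and possibly some NDDs. Fix $L\geq2$. A \emph{structure} is a cycle of pairs, or a path starting at an NDD, with at most $L$ vertices. The NDD counts towards this limit. A \emph{packing} is a set of vertex-disjoint structures. As in \citep{CKS26}, every pair lies in some structure.

We identify a packing with the set of pairs that it covers, and work with an arbitrary nonempty family $\I$ of subsets of $V$. A lottery over $\I$ is described by its vector $\vec q$ of inclusion probabilities. These vectors form $\marg(\I)$, the convex hull of the indicator vectors of the members of $\I$. For $S\subseteq V$ and weights $\vec w\in\mathbb R^V_{\geq0}$, let
\[
r(S)=\max_{A\in\I}|A\cap S|,\qquad h(\vec w)=\max_{A\in\I}w(A),\qquad \hat r(\vec w)=\int_0^\infty r(\{v:w_v>t\})\,dt,
\]
where $w(A)=\sum_{v\in A}w_v$. Thus $\hat r$ is the Lov\'asz extension of the rank function $r$.

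\subsection{Fairness Metrics}

Let $F_k(\vec q)$ be the sum of the $k$ smallest coordinates of $\vec q$, and let $F_k^*$ be its maximum over $\marg(\I)$, with $F_0^*=0$. We will use two properties:
\begin{equation}\label{eq:basic}
k\mapsto F_k^* \text{ is convex},\qquad\text{and}\qquad F^*_{|S|}\leq r(S)\quad\text{for all }S\subseteq V.
\end{equation}
The first holds because $F_k^*$ is a maximum of convex sequences. The second holds because $F_{|S|}(\vec q)\leq q(S)\leq r(S)$ for every lottery $\vec q$.

The \emph{Lorenz factor} of $\vec q$ is the least $\alpha\geq1$ such that $\alpha F_k(\vec q)\geq F_k^*$ for all $k$. We write $\alpha(\I)$ for the smallest Lorenz factor of a lottery over $\I$. Since each $F_k$ is nondecreasing, closing $\I$ under taking subsets changes neither $F_k^*$ nor $\alpha(\I)$. Let $\alpha_L$ be the supremum of $\alpha(\I)$ over all instances, where $\I$ consists of all packings.

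Call $F:[0,1]^V\to\mathbb R_{\geq0}$ a \emph{fairness objective} if it is symmetric, concave, and nondecreasing. Examples include the utilitarian and maximin objectives, Nash welfare written as a geometric mean, and the mean multiplied by one minus the Gini coefficient. The following equivalence is known.

\begin{proposition}[see \citep{GM06}]
A lottery $\vec q$ has Lorenz factor at most $\alpha$ if and only if $F(\vec q)\geq F(\vec y)/\alpha$ for every lottery $\vec y$ and every fairness objective $F$.
\end{proposition}
\begin{proof}
If $F_k(\vec q)\geq F_k(\vec y/\alpha)$ for all $k$, then $\vec q$ is coordinatewise at least some convex combination of permutations of $\vec y/\alpha$ \citep{MOA11}. Hence $F(\vec q)\geq F(\vec y/\alpha)\geq F(\vec y)/\alpha$. Conversely, each $F_k$ is a fairness objective.
\end{proof}

For example, take a 2-cycle and a 3-cycle that share one vertex, as in Figure~1(a) of \citep{CKS26}. The undominated lotteries are $\vec q=(1-x,1,x,x)$, with $F_1^*=1/2$ and $F_3^*=2$. The best compromise is $x=3/5$, which has Lorenz factor $5/4$.

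\subsection{What Does It Cost to Cover a Prescribed Set?}

We say that a downward-closed family $\I$ has \emph{coverage loss at most $K-1$} if for all $A,B\in\I$ there is $C\in\I$ with
\[
A\subseteq C\subseteq A\cup B\qquad\text{and}\qquad |C|\geq|B|-(K-1)|A|.
\]
The common independent sets of $K$ matroids have this property. To see this, add the elements of $A\setminus B$ to $B$ one at a time. Each creates at most one circuit per matroid, and each circuit can be broken by deleting an element outside $A$.

For packings, we use the following \emph{insertion procedure}. Its input is a packing $M$ and a second packing $N$ that covers a set $A$ of pairs. Start from $M$. While some $v\in A$ is uncovered, insert the structure $e\in N$ containing $v$, and delete the current structures that meet $e$. The procedure has two properties.
\begin{enumerate}
\item[(I1)] Inserted structures are never deleted, because $N$ is a packing. So there are at most $|A|$ insertions, and the final packing covers $A$.
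\item[(I2)] The structures deleted in one step can be assigned distinct vertices of $e\setminus\{v\}$ that they contain, because they are disjoint and $v$ was uncovered.
\end{enumerate}
This extends Proposition~1 of \citep{CKS26} from one pair to a set.

\begin{lemma}\label{lem:loss}
The family of sets of pairs that can be covered by a packing has coverage loss at most $(L-1)^2-1$.
\end{lemma}
\begin{proof}
Run the procedure with $M$ covering $B$ and $N$ covering $A$, and count the covered vertices of $A\cup B$. A step deletes at most $L-1$ structures. Each of them has at most $L-1$ vertices outside $e$, and the step gains $v$. So the count falls by at most $(L-1)^2-1$ per step. Let $C$ be the part of $A\cup B$ that is covered at the end.
\end{proof}

\section{A Nearly Lorenz Dominant Lottery}

Write $H_K=\sum_{m=1}^K1/m$ and
\[
\Lambda(K)=\inf_{\rho>1}f_K(\rho),\qquad\text{where}\quad f_K(\rho)=\frac{(\rho+K-1)\ln\rho}{\rho-1}.
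\]
Then $\Lambda(1)=1$, $\Lambda(2)=2$, $\Lambda(3)\approx2.746$, and $\Lambda(4)\approx3.219$. For large $K$,
\begin{equation}\label{eq:asym}
\Lambda(K)=\ln K+\ln\ln K+O(1).
\end{equation}
Indeed, $\rho=1+K\ln K$ gives the upper bound. For $\rho\geq\sqrt K$ we have $f_K(\rho)\geq\ln\rho+\frac{K\ln K}{2\rho}\geq1+\ln\frac{K\ln K}{2}$. For $\rho\leq\sqrt K$ we have $f_K(\rho)\geq\frac12\sqrt K\ln K$, since $\ln\rho/(\rho-1)$ is decreasing.

\begin{theorem}\label{thm:main}
For every $L\geq2$,
\[
\Lambda(L-1)+H_{L-1}-1\;\leq\;\alpha_L\;\leq\;\Lambda\big((L-1)^2\big),
\]
and moreover $\alpha_3\leq3$. The lower bound holds without NDDs. In particular, $\alpha_L=2\ln L+\ln\ln L+O(1)$.
\end{theorem}

For $L=2$ this recovers the existence of a Lorenz dominant lottery. The next cases are $2.5\leq\alpha_3\leq3$, $3.57\leq\alpha_4\leq4.42$, and $4.30\leq\alpha_5\leq5.19$. As a function of coverage loss alone, the upper bound is exact.

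\begin{theorem}\label{thm:general}
Let $K\geq1$ be an integer. Every downward-closed family $\I$ with coverage loss at most $K-1$ has $\alpha(\I)\leq\Lambda(K)$. No smaller constant is valid, even for intersections of $K$ partition matroids.
\end{theorem}

The two standard fair lotteries do considerably worse.

\begin{theorem}\label{thm:rules}
Suppose that all packings are acceptable. For every $L\geq2$, the supremum over instances of the Lorenz factor of the leximin lottery is $(L-1)^2$. For $L=3$, the Lorenz factor of the lottery that maximizes Nash welfare is unbounded.
\end{theorem}

Finally, let $\nu$ be the largest number of pairs in a packing. For an integer $\delta\geq0$, let $\Cd$ consist of the packings that cover at least $\nu-\delta$ pairs; these classes appear in the experiments of \citep{CKS26}. Note that $\alpha(\Cd)$ compares a lottery only with other lotteries over $\Cd$.

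\begin{theorem}\label{thm:delta}
If $L\geq3$, $K=(L-1)^2$, and $0\leq\delta<\nu$, then
\[
\alpha(\Cd)\leq\Lambda(K)+1+\ln\frac{K\nu}{\delta+1}.
\]
Conversely, for $L=3$ and all integers $\delta\geq0$ and $J\geq1$, some instance with no NDDs and at most $12(\delta+1)8^J$ pairs has $\alpha(\Cd)\geq J/8$.
\end{theorem}

The case $\delta=0$ shows that equal cardinality alone does not make fairness objectives agree, even approximately. Thus the submodularity hypothesis in Lemma~1 of \citep{CKS26} cannot be dropped.

In this section we prove the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:general}. Section~\ref{sec:lower} proves their lower bounds, and Section~\ref{sec:other} proves Theorems~\ref{thm:rules} and~\ref{thm:delta}. The upper bounds need only establish existence. Since $F_k(\vec q)=\max_\tau\{k\tau-\sum_v\max(\tau-q_v,0)\}$, the numbers $F_k^*$ and then a lottery of smallest Lorenz factor are solutions of linear programs over $\marg(\I)$. As in \citep{CKS26}, the ellipsoid method \citep{GLS88} solves these with polynomially many calls to an oracle for maximum node-weight acceptable packings.

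\subsection{From Lotteries to Node Weights}

The first lemma reduces the problem to a statement about single packings.

\begin{lemma}\label{lem:dual}
Let $\I$ be any nonempty family, and let $\gamma\geq1$. If $\hat r(\vec w)\leq\gamma h(\vec w)$ for all $\vec w\geq0$, then $\alpha(\I)\leq\gamma$.
\end{lemma}
\begin{proof}
The set $U=\{\vec z\in\mathbb R^V:F_k(\vec z)\geq F_k^*\text{ for all }k\}$ is closed, convex, and closed under increasing coordinates. If $\alpha(\I)>\gamma$, then $U$ is disjoint from the compact convex set $\gamma\cdot\marg(\I)$. Hence some $\vec w$ satisfies
\[
\gamma\max_{A\in\I}w(A)<\vec w\cdot\vec z\qquad\text{for all }\vec z\in U,
\]
and necessarily $\vec w\geq0$. Number the pairs so that $w_1\geq\dots\geq w_n$, and put $w_{n+1}=0$. Let $z_k=F_k^*-F_{k-1}^*$. By \eqref{eq:basic} this sequence is nondecreasing, so $F_k(\vec z)=F_k^*$ and $\vec z\in U$. Using \eqref{eq:basic} again,
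\[
\vec w\cdot\vec z=\sum_{k=1}^n(w_k-w_{k+1})F_k^*\leq\sum_{k=1}^n(w_k-w_{k+1})\,r(\{1,\dots,k\})=\hat r(\vec w)\leq\gamma h(\vec w),
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:merge}
If $\I$ is downward-closed with coverage loss at most $K-1$, then $\hat r(\vec w)\leq\Lambda(K)h(\vec w)$ for all $\vec w\geq0$.
\end{lemma}
\begin{proof}
Fix $\rho>1$ and $s\in[0,1)$. For $i\in\mathbb Z$, let $t_i=\rho^{s-i}$ and $V_i=\{v:w_v>t_i\}$. We construct members $A_i\subseteq V_i$ of $\I$ that increase with $i$. Put $A_i=\emptyset$ as long as $V_i=\emptyset$. After that, apply the coverage loss property to $A_{i-1}$ and a largest member of $\I$ inside $V_i$. This gives $A_i\supseteq A_{i-1}$ with
\[
r(V_i)\leq|A_i|+(K-1)|A_{i-1}|.
\]
The chain stabilizes at some $A\in\I$, and
\[
h(\vec w)\geq w(A)=\int_0^\infty|\{v\in A:w_v>t\}|\,dt\geq\sum_i(t_i-t_{i+1})|A_i|=\Big(1-\frac1\rho\Big)\sum_it_i|A_i|.
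\]
Since $t_i=t_{i-1}/\rho$, it follows that
\[
\sum_it_i\,r(V_i)\leq\Big(1+\frac{K-1}{\rho}\Big)\sum_it_i|A_i|\leq\frac{\rho+K-1}{\rho-1}\,h(\vec w).
\]
The integral of the left side over $s\in[0,1)$ is $\hat r(\vec w)/\ln\rho$. Hence $\hat r(\vec w)\leq f_K(\rho)h(\vec w)$ for every $\rho>1$.
\end{proof}

Lemmas~\ref{lem:dual} and~\ref{lem:merge} give the upper bound of Theorem~\ref{thm:general}. With Lemma~\ref{lem:loss}, they give $\alpha_L\leq\Lambda((L-1)^2)$.

\subsection{Cycles and Paths with Three Vertices}

For $L=3$ we improve on $\Lambda(4)$ by treating separately the structures that contain two heavy pairs. By Lemma~\ref{lem:dual}, the next lemma proves $\alpha_3\leq3$.

\begin{lemma}\label{lem:three}
If $L=3$ and $\I$ is the family of coverable sets, then $\hat r(\vec w)\leq3h(\vec w)$ for all $\vec w\geq0$.
\end{lemma}
\begin{proof}
Let $d(S)$ be the largest number of disjoint structures that each have at least two vertices in $S$. We first claim that if $A$ is an inclusion-maximal member of $\I$ inside $S$, then
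\begin{equation}\label{eq:three}
r(S)\leq2|A|+d(S).
\end{equation}
Let $M$ be a packing that covers $r(S)$ vertices of $S$. Give each $f\in M$ the value $c(f)=0,1,1,2$ according as $|f\cap S|=0,1,2,3$. Then $r(S)\leq\sum_{f\in M}c(f)+d(S)$.

Run the insertion procedure from $M$ to cover $A$. By maximality, the final packing covers exactly $A$ within $S$. A surviving $f\in M$ has $c(f)\leq|f\cap S|$. A deleted $f$ that (I2) assigns to a vertex $u$ has $c(f)\leq1$ if $u\notin S$, and $c(f)\leq2$ otherwise. So inserting $e$ deletes total value at most $2+(|e\cap S|-1)\leq2|e\cap S|$. Summing over the final packing gives $\sum_{f\in M}c(f)\leq2|A|$, which proves \eqref{eq:three}.

Let $S_1\subset\dots\subset S_m$ be the nonempty sets of the form $\{v:w_v>t\}$ with $t>0$. Adding pairs greedily in order of decreasing weight yields $A'\in\I$ such that each $A'\cap S_i$ is maximal inside $S_i$.

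We next construct packings $N_1,\dots,N_m$ such that every structure of $N_i$ has at least two vertices in $S_i$. Let $N_0$ and $S_0$ be empty. To obtain $N_i$, start from a packing that attains $d(S_i)$. Run the insertion procedure with $N=N_{i-1}$ to cover the vertices of $S_{i-1}$ that $N_{i-1}$ covers. Suppose that it makes $\ell$ insertions. Then $|N_i|\geq\ell$ by (I1), and $|N_i|\geq d(S_i)-\ell$ by (I2). So $N_i$ covers at least $2|N_i|\geq d(S_i)$ vertices of $S_i$, and all later packings cover these vertices too. The set $A''$ of pairs covered by $N_m$ therefore has $|A''\cap S_i|\geq d(S_i)$ for every $i$.

By \eqref{eq:three}, $r(S_i)\leq2|A'\cap S_i|+|A''\cap S_i|$ for every $i$. Integrating over the thresholds gives $\hat r(\vec w)\leq2w(A')+w(A'')\leq3h(\vec w)$.
\end{proof}

\section{Lower Bounds for Cycles and Matroids}\label{sec:lower}

Our hard instances have several groups of patients who compete for the same exchange partners. The next lemma turns this competition into a lower bound.

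\begin{lemma}\label{lem:cert}
Let $X_1,\dots,X_J$ be disjoint subsets of $V$, and let $t_1>\dots>t_J>t_{J+1}=0$. Suppose that $\sum_jt_j|A\cap X_j|\leq W$ for all $A\in\I$. Suppose also that, for each $j$, some lottery gives probability at least $\tau_j$ to every element outside $X_1\cup\dots\cup X_{j-1}$. Then
\[
\alpha(\I)\geq\frac1W\sum_{j=1}^J(t_j-t_{j+1})\,\tau_j|X_j|.
\]
\end{lemma}
\begin{proof}
Let $k_j=|X_1\cup\dots\cup X_j|$. The $j$th lottery has at most $k_{j-1}$ coordinates below $\tau_j$, so $F^*_{k_j}\geq\tau_j|X_j|$. On the other hand, every lottery $\vec q$ satisfies
\[
\sum_j(t_j-t_{j+1})F_{k_j}(\vec q)\leq\sum_j(t_j-t_{j+1})\,q(X_1\cup\dots\cup X_j)=\sum_jt_j\,q(X_j)\leq W.\qedhere
\]
\end{proof}

\subsection{From Prices to Compatibility Graphs}

We certify the bound $W$ by pricing the exchange partners. A \emph{priced system} consists of a finite set $R$ of \emph{resources} with positive prices $p$, thresholds $t_1>\dots>t_J>t_{J+1}=0$, and, for each \emph{level} $j$, a collection of pairwise disjoint nonempty subsets of $R$ called \emph{bundles}. Bundles of different levels are regarded as distinct. A bundle $e$ of level $j$ has an integer \emph{multiplicity} $m(e)\geq1$ that satisfies
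\begin{equation}\label{eq:price}
m(e)\,t_j\leq p(e).
\end{equation}
Let $r_j$ be the total multiplicity at level $j$. The \emph{value} of the system is $\sum_j(t_j-t_{j+1})r_j/p(R)$.

\begin{lemma}\label{lem:realize}
Consider a priced system of value $\beta$.
\begin{enumerate}
\item[(a)] If $|e|+m(e)\leq L$ for every bundle, then $\alpha_L\geq\beta$, even without NDDs.
\item[(b)] Suppose that $R$ is split into $K$ parts, and every bundle has multiplicity $1$ and contains one resource from each part. Then the supremum of $\alpha(\I)$ over intersections of $K$ partition matroids is at least $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard the resources that lie in no bundle; this cannot decrease the value. We prove (a) in three steps.

\paragraph{Removing short cycles.} We may assume that the incidence graph between resources and bundles has girth greater than $2L$. To see this, let $E$ be its edge set, and pass to the standard covering graph with vertices $(u,x)$ for $x\in\mathbb Z_2^E$. Each edge $f=uv$ lifts to the edges joining $(u,x)$ to $(v,x+\vec 1_f)$. Copies inherit prices, levels, and multiplicities, so we obtain a priced system with the same value and bundle sizes. A cycle of the cover projects to a closed walk that never immediately reverses an edge and uses every edge an even number of times. Thus the girth at least doubles, and we repeat as needed.

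\paragraph{The graph.} Fix a large integer $N$. Each resource becomes a patient-donor pair. For a bundle $e=\{a_1,\dots,a_c\}$ of level $j$, create $m(e)$ \emph{pools} $Y_1,\dots,Y_{m(e)}$, each with $N^{J+1-j}$ new pairs. Arrange the sets
\[
\{a_1\},\dots,\{a_c\},Y_1,\dots,Y_{m(e)}
\]
cyclically, and add all arcs from each set to the next. Choosing one vertex from each set gives a cycle of length $|e|+m(e)\leq L$.

There are no other cycles of length at most $L$. Two bundles share at most one resource, so every arc belongs to a unique bundle. A cycle within one bundle passes through $a_1$ exactly once, and so has the stated form. Any other cycle splits into at least two maximal runs of arcs from a single bundle, and the points where runs meet are distinct resources. If the cycle had length at most $L$, this would give a closed walk of length at most $2L$ in the incidence graph with no immediate reversals, contradicting the girth.

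\paragraph{The bound.} Let $X_j$ be the union of the pools of level $j$, so that $|X_j|=r_jN^{J+1-j}$. The cycles of a packing use disjoint bundles, so by \eqref{eq:price} we may take $W=p(R)$ in Lemma~\ref{lem:cert}.

To \emph{play} a level, use all of its bundles, with a uniformly random member of each pool. Put $\kappa=1/(1+(J-1)/N)$. For a given $j$, play level $j$ with probability $\kappa$ and each other level with probability $\kappa/N$. Every resource is covered with probability at least $\kappa/N$. Every member of $X_i$ with $i\geq j$ is covered with probability at least $\tau_j=\kappa N^{-(J+1-j)}$, which is at most $\kappa/N$. Since $\tau_j|X_j|=\kappa r_j$, Lemma~\ref{lem:cert} gives $\alpha_L\geq\kappa\beta$. Letting $N\to\infty$ proves (a).

For (b), skip the first step and let the ground set consist of the pools alone. The $i$th matroid groups the elements by the resource of part $i$ in their bundle, and allows one element per group. A common independent set uses disjoint bundles, so the same calculation applies.
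\end{proof}

\subsection{Choosing the Prices}

We want every level to contribute equally to the value, which suggests distributing prices according to the measure $d\mu=dx/x^2$ on $(0,\infty)$. At threshold $1$, we must then form as many disjoint $K$-tuples of total price at least $1$ as possible. We use the following theorem on complete mixability.

\begin{proposition}[Wang and Wang \citep{WW11}]\label{prop:mix}
Suppose that a probability distribution has a monotone density on its support $[a,b]$, and that its mean $\bar x$ satisfies $a+\frac{b-a}{K}\leq\bar x\leq b-\frac{b-a}{K}$. Then there are $K$ random variables, each with this distribution, whose sum is almost surely $K\bar x$.
\end{proposition}

\begin{lemma}\label{lem:coupling}
For every integer $K\geq2$ there is a finite measure $\pi$ on $(0,\infty)^K$, of total mass at least $K\Lambda(K)$, with the following properties. Each of its $K$ marginals is at most $\mu$; almost every point satisfies $\sum_ix_i\geq1$; and $\pi(\max_ix_i\geq m)=K/m$ for all $m\geq1$.
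\end{lemma}
\begin{proof}
For $K=2$, put $\rho=1$. For $K\geq3$, choose $\rho>K-1$ with
\begin{equation}\label{eq:root}
K\rho\ln\rho=(\rho-1)(\rho+K-1).
\end{equation}
Such a root exists. The left side is larger at $\rho=K-1$, because $\ln x>2(x-1)/(x+1)$ for $x>1$, and the right side is larger for large $\rho$. In both cases, let $a=1/(\rho+K-1)$ and $b=\rho a<1$, so that $b+(K-1)a=1$. The measure $\pi$ is the sum of $K$ outer parts and one inner part.

In the $i$th outer part, $x_i$ is distributed as $\mu$ restricted to $(b,\infty)$, and every other coordinate equals $ab/x_i$. This part has mass $1/b$. The coordinate sum $x_i+(K-1)ab/x_i$ equals $1$ at $x_i=b$, and is nondecreasing for $x_i\geq b$ because $\rho\geq K-1$. Each other coordinate has constant density $1/(ab)$ on $(0,a)$. So the outer parts together give every coordinate the marginal $\mu$ on $(b,\infty)$, and the density $(K-1)/(ab)\leq1/a^2\leq1/x^2$ on $(0,a)$.

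The inner part is zero for $K=2$. For $K\geq3$, the restriction of $\mu$ to $[a,b]$ has mass $(\rho-1)/b$. After normalization its mean is $b\ln\rho/(\rho-1)$, which equals $1/K$ by \eqref{eq:root}. Also $1/K=a+(b-a)/K\leq b-(b-a)/K$. Proposition~\ref{prop:mix} therefore gives a measure on $[a,b]^K$ whose marginals all equal this restriction of $\mu$, and under which $\sum_ix_i=1$. This is the inner part.

The total mass is $(K+\rho-1)/b=(\rho+K-1)^2/\rho$. For $K=2$ this is $4=2\Lambda(2)$. For $K\geq3$ it equals $Kf_K(\rho)\geq K\Lambda(K)$ by \eqref{eq:root}. Finally, since $b<1$, the event $\max_ix_i\geq m$ has mass $1/m$ in each outer part and none in the inner part.
\end{proof}

It remains to discretize this measure and to repeat it at many scales.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
Only the lower bounds remain. They are trivial for $L=2$ and for $K=1$, so let $K=L-1\geq2$. Fix $\epsilon>0$ and a rational $\theta>1$. For $\sigma\in\mathbb Z^K$, define
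\[
Q_\sigma=\prod_{i=1}^K(\theta^{\sigma_i-1},\theta^{\sigma_i}],\qquad m_\sigma=1+\big|\{m\in\{2,\dots,K\}:\theta^{\max_i\sigma_i}\geq m\}\big|.
\]
By Lemma~\ref{lem:coupling}, $\sum_\sigma\pi(Q_\sigma)\geq K\Lambda(K)$ and $\sum_\sigma m_\sigma\pi(Q_\sigma)\geq K(\Lambda(K)+H_K-1)$. So we can choose a positive integer $D$ and rationals $0\leq\pi_\sigma\leq\pi(Q_\sigma)$, zero unless $\sigma\in[-D,D]^K$, such that
\begin{equation}\label{eq:mass}
\sum_\sigma\pi_\sigma\geq K\Lambda(K)-\epsilon,\qquad\sum_\sigma m_\sigma\pi_\sigma\geq K(\Lambda(K)+H_K-1)-\epsilon.
\end{equation}

Take $J$ levels, with $t_j=\theta^{-j}$ for $1\leq j\leq J$. Let $T$ be a positive integer that makes all the following counts integral. For each part $i\in\{1,\dots,K\}$ and each integer $c$ with $-D-J\leq c\leq D-1$, create a class $R_{i,c}$ of $T(\theta-1)\theta^{-c}$ resources of price $\theta^c$. Then
\[
p(R)=KT(\theta-1)(J+2D).
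\]
At level $j$, form $T\theta^j\pi_\sigma$ bundles of each type $\sigma$. A bundle of type $\sigma$ takes one resource from $R_{i,\sigma_i-j}$ for every $i$. The bundles of level $j$ can be chosen disjoint, because the number of resources that they need from $R_{i,c}$ is at most
\[
T\theta^j\,\mu\big((\theta^{c+j-1},\theta^{c+j}]\big)=T(\theta-1)\theta^{-c}=|R_{i,c}|.
\]
If $\pi_\sigma>0$ then $\sum_i\theta^{\sigma_i}\geq1$, so each bundle of level $j$ has price at least $t_j$.

First give every bundle multiplicity $1$. Since $t_j-t_{j+1}\geq(1-1/\theta)\theta^{-j}$, we obtain a priced system of value at least
\begin{equation}\label{eq:value}
\frac{J}{J+2D}\cdot\frac{1}{K\theta}\sum_\sigma\pi_\sigma,
\end{equation}
to which Lemma~\ref{lem:realize}(b) applies.

Next, in every bundle whose type has $m_\sigma\geq2$, keep only one most expensive resource and set the multiplicity to $m_\sigma$. That resource has price $\theta^{\max_i\sigma_i}t_j\geq m_\sigma t_j$, so \eqref{eq:price} still holds. Every bundle has $|e|+m(e)\leq K+1=L$, so Lemma~\ref{lem:realize}(a) applies. The value is at least \eqref{eq:value} with $m_\sigma\pi_\sigma$ in place of $\pi_\sigma$.

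Using \eqref{eq:mass}, let $J\to\infty$, and then $\epsilon\to0$ and $\theta\to1$. The first system gives $\Lambda(K)$, and the second gives $\Lambda(K)+H_K-1$. The asymptotic formula for $\alpha_L$ follows from \eqref{eq:asym}.
\end{proof}

\section{Other Lotteries and Other Acceptable Packings}\label{sec:other}

\subsection{Leximin and Nash Social Welfare}

The upper bound for leximin parallels the classical analysis of the greedy algorithm for independence systems \citep{KH78}. The matching example is modeled on Figure~1(b) of \citep{CKS26}.

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
Let $K=(L-1)^2$, let $\I$ be the family of coverable sets, and let $\vec q$ be leximin optimal. Fix $S=\{v:q_v\leq\tau\}$ for some $\tau$. For each $A$ in the support of the lottery, $A\cap S$ is a maximal member of $\I$ inside $S$. Otherwise we could move a small probability from $A$ to a coverable subset of $S$ that strictly contains $A\cap S$. This would raise a coordinate in $S$, lower none in $S$, and leave the coordinates in $S$ the smallest, contradicting leximin optimality.

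Apply Lemma~\ref{lem:loss} to $A\cap S$ and a largest member of $\I$ inside $S$. By maximality, $K|A\cap S|\geq r(S)$. Taking expectations and using \eqref{eq:basic}, we get $KF_k(\vec q)\geq F_k^*$ for $k=|S|$. Between consecutive such values of $k$, the sequence $F_k(\vec q)$ is affine and $F_k^*$ is convex. Hence the inequality holds for all $k$.

\paragraph{Tightness for leximin.} Let $\ell=L-1$. Take pairs $a_1,\dots,a_\ell$, a pool $X$ of $N^2$ pairs, and pools $Y_{i,j}$ of $N$ pairs for $1\leq i,j\leq\ell$. Add all arcs along
\[
X\to a_1\to\dots\to a_\ell\to X\qquad\text{and}\qquad a_i\to Y_{i,1}\to\dots\to Y_{i,\ell}\to a_i\quad(1\leq i\leq\ell).
\]
If a lottery uses a cycle through $X$ with probability $x$, then its smallest coordinate is at most $\min\{x/N^2,(1-x)/N\}$, and this bound is attainable. So leximin has $x=N/(N+1)$, and gives the pools total probability at most $(N+\ell^2)/(N+1)$. Let $k$ be the number of pool members. A packing of $\ell$ cycles of the second kind shows that $F_k^*\geq\ell^2$. The Lorenz factor therefore tends to $\ell^2$ as $N\to\infty$.

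\paragraph{Nash welfare.} Fix $J\geq1$, and start with one resource of depth $0$. A resource $a$ of depth $j\leq J$ has a pool $X_a$ of $2^{J-j}$ pairs, each forming a 2-cycle with $a$. If $j<J$, each $x\in X_a$ also forms a 3-cycle with two new resources of depth $j+1$. All resources are pairs, and the graph has no other cycles.

Let $\vec q^*$ match every resource $a$ with a uniformly random member of $X_a$. Under the weights $1/q_v^*$, each cycle has weight $\sum_a(1+|X_a|)$, summed over the resources on that cycle. Every packing therefore has weight at most $n$, so $\sum_vq_v/q_v^*\leq n$ for every lottery $\vec q$. By the inequality of arithmetic and geometric means, $\vec q^*$ is the unique maximizer of Nash welfare, and $F_1(\vec q^*)=2^{-J}$. However, the 3-cycles are disjoint and cover every pair with $q_v^*<1$. Mixing this packing equally with $\vec q^*$ gives $F_1^*\geq1/2$. The Lorenz factor of $\vec q^*$ is thus at least $2^{J-1}$.
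\end{proof}

\subsection{Packings of Nearly Maximum Cardinality}

When only $\delta$ transplants may be given up, Lemma~\ref{lem:loss} can be applied only to small sets. For the lower bound we use rings of triangles, like the variable gadgets in the reduction to 3-dimensional matching \citep{GJ79}. A cardinality constraint forces each ring to behave as a single long exchange.

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Let $r_\delta$, $\hat r_\delta$, and $h_\delta$ refer to $\Cd$, and let $r$ refer to the family of all coverable sets. Put $b=\lfloor\delta/(K-1)\rfloor$, and let $\I_b$ consist of the coverable sets of size at most $b$. Its rank function is $\min\{r,b\}$. It has coverage loss at most $K-1$, since the set $C$ from Lemma~\ref{lem:loss} can be trimmed to size $b$, if necessary, while keeping $A$. Applying Lemma~\ref{lem:loss} with $|B|=\nu$ shows that every member of $\I_b$ is covered by a packing in $\Cd$. Hence Lemma~\ref{lem:merge} gives
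\[
\int_0^\infty\min\{r(\{v:w_v>t\}),b\}\,dt\leq\Lambda(K)\,h_\delta(\vec w).
\]
For every $S$,
\[
r_\delta(S)\leq\min\{r(S),b\}+\big|\{m\in\{b+1,\dots,\nu\}:r_\delta(S)\geq m\}\big|.
\]
Moreover, $r_\delta(\{v:w_v>t\})\geq m$ implies $t\leq h_\delta(\vec w)/m$. Integrating, we obtain $\hat r_\delta(\vec w)\leq(\Lambda(K)+H_\nu-H_b)h_\delta(\vec w)$. Now $H_\nu-H_b\leq1+\ln\frac{\nu}{b+1}$ and $b+1\geq(\delta+1)/K$, so Lemma~\ref{lem:dual} gives the upper bound.

\paragraph{The construction.} Take a pair $s$, called the hub. For $j=1,\dots,J$, take $2^{J+1-j}$ \emph{rings} of level $j$, each a directed cycle on $2(2^j+1)$ new pairs. Color the arcs of each ring alternately red and blue. Give every ring arc $u\to v$ a \emph{tip} $z$, with arcs $v\to z\to u$. In each ring, the tip of one red arc is the hub, and all other tips are new pairs. This graph has at most $12J2^J$ pairs.

Its only cycles of length at most $3$ are the triangles formed by a ring arc and its tip. Each uses two ring vertices, and the blue triangles cover all ring vertices. So a packing is maximum exactly when it covers all ring vertices. In such a packing, every ring uses either all of its red triangles or all of its blue ones. Because of the hub, at most one ring is red.

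The instance consists of $T=(\delta+1)2^{J+1}$ disjoint copies of this graph. It has at most $24(\delta+1)J4^J\leq12(\delta+1)8^J$ pairs.

\paragraph{The bound.} Let $X_j$ be the set of red tips of level $j$ other than the hubs, so that $|X_j|=T2^{J+1}$. Give its members weight $t_j=2^{-j}$. A maximum packing of one copy has weight at most $1$, and an entire copy has weight less than $2^{J+1}$. A packing in $\Cd$ is maximum in all but at most $\delta$ copies, so its weight is at most $W=2T$.

For a given $j$, use the following lottery in each copy. Each ring of level at least $j$ is the unique red ring with probability $\tau_j=2^{j-J-2}\leq1/4$, and otherwise all rings are blue. This is valid because the probabilities sum to $\sum_{i=j}^J2^{j-i-1}\in[1/2,1)$. Ring vertices are always covered, the hub is covered with probability at least $1/2$, and blue tips with probability at least $3/4$. So every pair outside $X_1\cup\dots\cup X_{j-1}$ has probability at least $\tau_j$. Lemma~\ref{lem:cert} gives
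\[
\alpha(\Cd)\geq\frac1{2T}\sum_{j=1}^J2^{-j-1}\cdot2^{j-J-2}\cdot T2^{J+1}=\frac J8.\qedhere
\]
\end{proof}

Finally, we remark that Theorem~\ref{thm:main} needs its bound on the length of paths. Take a single NDD and, for each $j\leq J$, attach to it $2^{J+1-j}$ otherwise disjoint paths of $2^j$ pairs each. Lemma~\ref{lem:cert} applies with the same $t_j$ and $\tau_j$ as above and with $W=1$. It gives a Lorenz factor of at least $J/4=\Omega(\log n)$ when paths are unbounded, even if all packings are acceptable.

\end{document}
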